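# Learning to Stop in Polynomial Time with Horizon-Free Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules are commonly learned from sampled episodes by fitting a linear model to the continuation value. Regression methods are tractable, but their sample complexity bounds grow at least polynomially with the horizon. Direct search over rules avoids this growth, but it is a non-convex problem. We show that tractability and horizon-free sample complexity can be achieved together. Assuming only that the optimal continuation value is linear in $d$ features, we give a polynomial-time algorithm that learns an $\varepsilon$-optimal stopping rule from $\tilde O(d/\varepsilon^2)$ episodes. The horizon enters only through a logarithm, and the rate is minimax optimal up to logarithmic factors. With $k$ exercise rights, $\tilde O(k^3d/\varepsilon^2)$ episodes suffice. The Bellman update can be written as the gradient of the conjugate of a convolutional negentropy. The associated Fenchel–Young loss splits into an estimation error and a term linear in the decision regret, and the latter replaces the contraction that discounting usually supplies. We also show that the classical projected Bellman equation can require a number of episodes quadratic in the horizon, even with two features.

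## 1 Introduction

In optimal stopping, a decision maker watches a stream of offers and must accept one without seeing the later ones. The model covers option exercise, early classification and hiring. It is also a basic control problem for reinforcement learning with function approximation [20]. The usual approach is to model the *continuation value*, the optimal expected payoff after declining the current offer, as a linear function of $d$ features.

An ideal learner would run in polynomial time and use a number of episodes that hardly depends on the horizon. Existing learners have one of these properties. Regression methods [15, 20] are tractable, but their errors accumulate over dates, and the known bounds are polynomial or exponential in the horizon [4, 9, 23]. Maximizing the empirical payoff over threshold rules [3] has only logarithmic horizon dependence, by a standard counting argument. However, this maximization is intractable in general [12, 21].

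Jiang and Agarwal [13] asked whether long horizons inherently require more episodes. For optimal stopping with linear features, the computational version of their question has, to our knowledge, remained open. No polynomial-time learner with polylogarithmic horizon dependence was known, even when the linear model is exact. We settle this case.

**Theorem 1 (Informal version of Theorem 8).** *Suppose that the optimal continuation value is linear in $d$ features. A polynomial-time algorithm learns an $\varepsilon$-optimal stopping rule from $\tilde O(d/\varepsilon^2)$ episodes, where $\tilde O$ hides only logarithmic dependence on the horizon.*

We need no simulator, coverage condition or Bellman completeness.

One identity in the proof parallels the regret decomposition for the convolutional Fenchel–Young losses of Cao, Bao, Feng and An [6]. They add the negative Bayes risk of a decision problem to a strongly convex negentropy. The regret of the resulting smooth loss is then an estimation error plus the decision regret. In Section 3.1 we observe that the Bellman update of optimal stopping can be written in this form. Standard analyses use only that this update is non-expansive. The decomposition shows that the slack in non-expansiveness is *linear* in the cost of a wrong decision.

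Section 3.2 sums this slack along an episode and obtains a regret bound with no horizon factor. Section 3.3 controls the sampling noise by the same sum. Section 3.4 turns these bounds into a cutting-plane algorithm. Section 4 specializes the result to discounted chains and separates it from the classical estimator.

### 1.1 Related Works

**Learning stopping rules.** Tsitsiklis and Van Roy [20] analyze the projected Bellman equation. Van Roy [21] sharpens the guarantee for its greedy rule, and Bhandari et al. [4] give finite-sample bounds. These bounds scale polynomially with the effective horizon. Analyses of the Longstaff–Schwartz method [9, 23] have constants that grow exponentially in the number of dates. All of these works allow approximation error, which we do not. Goldberg and Chen [11] and Cetin et al. [7] avoid features altogether, but need a simulator that can branch from any history.

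**Horizon-free reinforcement learning.** Horizon-free bounds are known for tabular models [24], linear mixture models [26] and linear MDPs [25]. All of these restrict the transition law. When only the optimal action-value function is linear, general MDPs require exponentially many samples [22].

**Techniques.** Completing the square in temporal-difference updates is due to Ollivier [17] and Liu and Olshevsky [14]. Our accumulating weights have the form of the follow-on traces of emphatic TD [19]. Cutting planes for fields that point away from a solution are studied by Anagnostides et al. [1]. Stopping with a margin is classical [18]. Our contribution is the use of the decision-regret term together with weights driven by the candidate's own exercises and errors.

## 2 Preliminaries

We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Norms are Euclidean, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $\widehat{\mathbb E}$ denotes the average over the sampled episodes.

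### 2.1 Stopping Problems and Their Regret

Rewards $Z_0,Z_1,\ldots\in[0,1]$ are adapted to a filtration $(\mathcal F_t)$. The episode ends at a stopping time $T$ with $\mathbb E T\le H$, and $Z_t=0$ for $t>T$. The decision maker holds $k$ exercise rights, so ordinary optimal stopping is the case $k=1$.

A *rule* is an adapted sequence $\pi_t\in\{0,1\}$ with $\sum_t\pi_t\le k$. Its payoff is $\sum_t\pi_tZ_t$, and it holds $J_t=k-\sum_{s<t}\pi_s$ rights at date $t$. We write $\mathtt{Regret}(\pi)$ for the optimal expected payoff minus that of $\pi$.

Let $U_t(j)$ be the optimal conditional expected payoff from date $t$ onward with $j$ rights. Define vectors $V_t^*,C_t^*\in\mathbb R^k$ by
$$V^*_{t,j}=U_t(j)-U_t(j-1),\qquad C_t^*=\mathbb E_tV^*_{t+1}.$$
For $k=1$, $C_t^*$ is the continuation value. Let $\mathcal K=\{c:1\ge c_1\ge\dots\ge c_k\ge0\}$. For $c\in\mathcal K$, define the *Bellman update*
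$$M_z(c)_j=\max\{c_j,\min\{z,c_{j-1}\}\},\qquad c_0:=\infty.$$
It inserts $z$ into the sorted list $c$ and drops the smallest entry. The following facts are standard; see [8] for the recursion.

**Lemma 2 (Dynamic programming).** *We have $C_t^*\in\mathcal K$ and $V_t^*=M_{Z_t}(C_t^*)$. For a rule $\pi$, set $r_t=0$ if $J_t=0$, and otherwise*
$$r_t=\pi_t(C^*_{t,J_t}-Z_t)_++(1-\pi_t)(Z_t-C^*_{t,J_t})_+.$$
*Then $R(\pi):=\sum_{t\le T}r_t$ satisfies $\mathbb ER(\pi)=\mathtt{Regret}(\pi)$ and $\mathbb ER(\pi)^2\le2k^2$.*

### 2.2 Linear Continuation Values

Features are adapted matrices $\Phi_t\in\mathbb R^{k\times d}$ whose rows have norm at most one, with $\Phi_t=0$ for $t\ge T$. They may depend on the date and on the whole history.

**Condition 1.** *There is $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le B$ such that $C_t^*=\Phi_t\theta^*$ almost surely for every $t$.*

The learner knows $B,H\ge1$ and receives $n$ independent episodes $(\Phi_t,Z_t)_{t\le T}$. We assume $d\ge2$, adding a zero feature if necessary. Running time counts operations on real numbers.

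### 2.3 Convolutional Fenchel–Young Losses

A convex function $\Omega$ generates the Fenchel–Young loss $L_\Omega(c,v)=\Omega^*(c)+\Omega(v)-cv$ [2]. Cao et al. [6] replace $\Omega$ by the *convolutional negentropy* $\Omega+\Psi$, where $\Psi$ is the negative Bayes risk of a target decision problem. Its conjugate is an infimal convolution, whose minimizer is a mixed decision. The surrogate regret is the sum of a base Fenchel–Young loss and the target regret of this decision. Their decisions lie in a simplex and ours lie in a half-line, so we verify the identity we need directly.

## 3 A Polynomial-Time Learner with Horizon-Free Regret

We first construct a rule and a vector field from each parameter $\theta$. We then show that the field points away from $\theta^*$ whenever the rule is poor. All proofs are in Appendix A.

### 3.1 Construction

Consider one date with offer $z$. Exercising a mass $a\ge0$ of a right worth $v$ costs $a(v-z)$. The negative Bayes risk of this decision is $\Psi_z(v)=\sup_{a\ge0}a(z-v)$, which is $0$ for $v\ge z$ and $+\infty$ otherwise. We take the convolutional negentropy $\Omega_z(v)=v^2/2+\Psi_z(v)$.

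**Lemma 3 (Bellman update as a convolution).** *Let $a=(z-c)_+$ and $v=\max\{c,z\}$. Then*
$$\Omega_z^*(c)=\min_{a'\ge0}\big\{\tfrac12(c+a')^2-a'z\big\},$$
*with minimizer $a$ and derivative $v$. For every $v'\ge z$,*
$$L_{\Omega_z}(c,v')=\underbrace{\tfrac12(v-v')^2}_{\text{estimation error}}+\underbrace{a(v'-z)}_{\text{decision regret}}.\tag{1}$$
*Consequently, if $a^*,v^*$ are defined in the same way from $c^*$, then*
$$(c-c^*)^2=(v-v^*)^2+(a-a^*)^2+2a(v^*-z)+2a^*(v-z).\tag{2}$$

Identity (2) is also a form of Moreau's decomposition [16]. Its last term is the one we use. It is linear in $a^*$, the cost of declining an offer that should have been accepted.

For $\theta\in\mathbb R^d$, let $C_t$ be the Euclidean projection of $\Phi_t\theta$ onto $\mathcal K$. For $k=1$, this clips to $[0,1]$. Put
$$V_t=M_{Z_t}(C_t),\qquad e_{t+1}=V_{t+1}-C_t.$$
The positive parameters $\gamma,m,\kappa$ below are fixed in Section 3.3.

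**Definition 1 (Margin link).** The rule $\pi^\theta$ exercises at date $t$ if and only if $J_t\ge1$ and $Z_t\ge C_{t,J_t}-\gamma$.

**Definition 2 (Weighted field).** Let
$$S_t=\min\Big\{12km,\ \sum_{s<t}\|e_{s+1}\|^2\Big\},\qquad W_t=k+\sum_{s\le t}\pi^\theta_s+S_t,$$
and define
$$g(\theta)=\widehat{\mathbb E}\sum_{t<T}\Phi_t^\top\big[\kappa(\Phi_t\theta-C_t)-W_te_{t+1}\big].$$

The weights are adapted and nondecreasing. They rise when the candidate exercises and when its predicted values fluctuate. The term with $\kappa$ compensates for the projection.

### 3.2 Horizon-Free Regret Transfer

The update $M_z$ is a chain of $k$ comparisons. Applying (2) to each comparison gives the following bound.

**Lemma 4 (Slack of the Bellman update).** *For $c,c^*\in\mathcal K$, $z\in[0,1]$ and every $j\le k$,*
$$\|c-c^*\|^2-\|M_z(c)-M_z(c^*)\|^2\ \ge\ 2(c_j-z)_+(z-c_j^*)_+.$$

Write $x_t=C_t-C_t^*$, and let $\xi_{t+1}=V^*_{t+1}-C_t^*$ be the martingale noise. We measure a candidate on an episode by its *energy*
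$$\mathcal E(\theta)=-\sum_{t<T}W_t\langle x_t,e_{t+1}-\xi_{t+1}\rangle.$$
Up to noise and the projection term, $\widehat{\mathbb E}\mathcal E(\theta)$ equals $\langle g(\theta),\theta-\theta^*\rangle$.

**Theorem 5 (Regret transfer).** *For every $\theta$, on every episode, $\mathcal E(\theta)\ge0$ and*
$$R(\pi^\theta)\le\tfrac32k\gamma+\frac{\mathcal E(\theta)}{\gamma}.$$

A rule can make two kinds of mistakes, and the proof treats them differently.

- It can wrongly continue at arbitrarily many dates. At each of them $C_{t,J_t}-Z_t>\gamma$, so Lemma 4 bounds the cost linearly by the slack. A bound on the squared costs would lose a factor $\sqrt T$ here.
- It can wrongly exercise at most $k$ times. Each exercise raises $W_t$, which adds $\|x_t\|^2$ to twice the energy.

### 3.3 Controlling the Noise

The term $S_t$ makes the energy dominate the variation of the noise, although the learner never observes $\xi_t$.

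**Lemma 6 (Self-bounding noise).** *Let $Q=\sum_{t<T}\|\xi_{t+1}\|^2$ and let $m$ be a positive integer. Then $\Pr[Q>3km]\le2^{-m}$. On every episode with $Q\le3km$ and for every $\theta$,*
$$\sum_{t<T}\|x_t\|^2\|\xi_{t+1}\|^2\le12\,\mathcal E(\theta).$$

Given a confidence level $\delta\in(0,1)$, set
$$m=\lceil\log_2(4n/\delta)\rceil,\quad w=15km,\quad\bar H=4H/\delta,\quad\kappa=nk\bar H,\quad G=k\bar H(w+3\kappa B),$$
$$\eta=\frac1{nG},\qquad\Lambda=d\log\frac{7B\sqrt d}{\eta}+\log\frac8\delta,\qquad\gamma=8w\sqrt{\frac{\Lambda}{kn}}.$$
Then $k\le W_t\le w$ and $\Lambda=O(d\log(dknBH/\delta))$. Let $\mathcal G$ be the set of points of $(\eta/\sqrt d)\mathbb Z^d$ with norm at most $3B$.

**Lemma 7 (Uniform bounds).** *Under Condition 1, with probability at least $1-\delta$, the following hold for all $\theta\in\mathcal G$.*

(a) $\|g(\theta)\|\le G$ *and* $\widehat{\mathbb E}\mathcal E(\theta)\le2\langle g(\theta),\theta-\theta^*\rangle+50w^2\Lambda/n$.

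(b) $\mathtt{Regret}(\pi^\theta)\le\widehat{\mathbb E}R(\pi^\theta)+2k\sqrt{\Lambda/n}$.

(c) *The empirical and expected payoffs of $\pi^\theta$ differ by at most $k\sqrt{\Lambda/n}$.*

### 3.4 Algorithm and Main Result

By Theorem 5 and Lemma 7, a candidate with large regret yields a hyperplane that separates it from $\theta^*$. We use the following step of the ellipsoid method [5, Lemma 2.3]. Given an ellipsoid $E\subset\mathbb R^d$ with center $p$ and a vector $h\ne0$, one can compute in $O(d^2)$ operations an ellipsoid of volume at most $e^{-1/(2d)}\mathrm{vol}(E)$ that contains $\{\theta\in E:\langle h,\theta-p\rangle\le0\}$. We call this *cutting with $h$*.

> **Algorithm 1.** Start with the ball of radius $2B$ about the origin and an empty list. Repeat the following $K=\lfloor2d^2\log(2B/\eta)\rfloor+1$ times, where $p$ is the current center.
>
> 1. If $\|p\|>2B$, cut with $p$.
> 2. Otherwise, round $p$ to a nearest point $\theta$ of $(\eta/\sqrt d)\mathbb Z^d$ and add $\theta$ to the list. If $g(\theta)=0$, leave the loop. If not, cut with $g(\theta)$.
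>
> Return the rule $\hat\pi$ with the largest empirical payoff among the $\pi^\theta$ with $\theta$ in the list.

**Theorem 8 (Main result).** *Under Condition 1, with probability at least $1-\delta$,*
$$\mathtt{Regret}(\hat\pi)\le304\,k^{3/2}m\sqrt{\Lambda/n}=O\left(k^{3/2}\log\frac n\delta\,\sqrt{\frac{d\log(dknBH/\delta)}{n}}\right).$$
*Algorithm 1 takes $O(K(d^2+kdN))$ operations, where $N$ is the total number of dates in the sample.*

For a single right, the dependence on $d$ and $n$ is optimal up to logarithms, by a standard argument.

**Proposition 9 (Lower bound).** *Let $k=T=1$, $B=\sqrt d$ and $n\ge d/2$. Every learner has expected regret at least $\sqrt{d/n}/23$ on some instance satisfying Condition 1.*

## 4 Example: Markov Chains with a Single Right

Let $(s_t)$ be a Markov chain with reward $z(s)\in[0,1]$ and discount factor $\alpha<1$, as in [20]. Its continuation value solves
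$$C^*(s)=\alpha\,\mathbb E[\max\{z(s'),C^*(s')\}\mid s].$$
Suppose $C^*(s)=\phi(s)^\top\theta^*$ with $\|\phi(s)\|\le1$. Kill the chain with probability $1-\alpha$ at each transition, and let $T$ be the date of killing. Condition 1 then holds with $H=1/(1-\alpha)$.

Theorem 8 gives an $\varepsilon$-optimal rule for the sampled initial distribution from $\tilde O(d/\varepsilon^2)$ episodes. These contain $\tilde O(d/((1-\alpha)\varepsilon^2))$ transitions in expectation. No mixing assumption or lower bound on the feature covariance is needed.

The improvement requires a change of estimator. The classical estimator solves the unweighted projected Bellman equation
$$\widehat{\mathbb E}\sum_{t<T}\Phi_t^\top\big(\max\{Z_{t+1},\Phi_{t+1}\theta\}-\Phi_t\theta\big)=0\tag{3}$$
and stops at the first date with $Z_t\ge\Phi_t\theta$.

**Proposition 10 (Failure of the unweighted equation).** *For every even $T\ge18$, there is a Markov instance with $k=1$, $d=2$, $B=\sqrt2$ and deterministic horizon $T$ that satisfies Condition 1 and has the following property. If $n\le(T-2)^2/256$, then with probability at least $3/32$, every solution of (3) yields regret at least $1/4$. This remains true if the rule stops with any nonnegative margin.*

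The proof is in Appendix B. On the same instance, Algorithm 1 attains any fixed accuracy and confidence with $\tilde O(\log T)$ episodes.

## 5 Discussion

**Relation to surrogate minimization.** The field $g$ need not be the gradient of a function, because its weights and targets depend on $\theta$. The convolutional loss enters through the local identity (1). The cutting-plane method needs only the resulting inequality relative to $\theta^*$.

**Approximation error.** Our guarantee requires Condition 1 exactly. We do not know whether a polynomial-time learner can tolerate a uniform approximation error without amplifying it by a power of the horizon.

**Several rights.** We prove optimality of the rate only for $k=1$. The factor $k^{3/2}$ may be improvable, since each exercise involves one coordinate of $x_t$ while the weights act on all of them.

## 6 Conclusion

When the continuation value is linear, stopping rules can be learned in polynomial time at the minimax rate, up to logarithmic factors in the horizon and the other parameters. The Bellman update can be read through a convolutional Fenchel–Young loss, whose linear decision-regret term accounts for mistakes over arbitrarily many dates.

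## A Deferred Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2

For $j\ge1$, the dynamic programming equation reads
$$U_t(j)=\max\{Z_t+\mathbb E_tU_{t+1}(j-1),\ \mathbb E_tU_{t+1}(j)\}=\mathbb E_tU_{t+1}(j)+(Z_t-C^*_{t,j})_+.\tag{4}$$
Hence, with $C^*_{t,0}=\infty$,
$$V^*_{t,j}=C^*_{t,j}+(Z_t-C^*_{t,j})_+-(Z_t-C^*_{t,j-1})_+.$$
This equals $M_{Z_t}(C_t^*)_j$ whenever $C_t^*\in\mathcal K$.

Both $M_{Z_t}$ and conditional expectation preserve $\mathcal K$. Backward induction therefore proves the first claim when $T$ is bounded. In general, set the rewards after a fixed date to zero and let that date tend to infinity. The values $U_t(j)$ converge monotonically, and $\mathcal K$ is closed.

By (4), $r_t=U_t(J_t)-\pi_tZ_t-\mathbb E_tU_{t+1}(J_{t+1})$. Since $0\le U_s\le k\mathbf 1\{s\le T\}$ and $T$ is finite, summation gives
$$\mathbb E_t\sum_{s\ge t}r_s=U_t(J_t)-\mathbb E_t\sum_{s\ge t}\pi_sZ_s\le k.$$
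Taking $t=0$ yields $\mathbb ER=\mathtt{Regret}(\pi)\le k$. Finally,
$$\mathbb ER^2\le2\,\mathbb E\sum_tr_t\,\mathbb E_t\sum_{s\ge t}r_s\le2k\,\mathbb ER\le2k^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

The maximum in $\Omega_z^*(c)=\max_{v'\ge z}(cv'-v'^2/2)$ is attained uniquely at $v$, so the derivative is $v$. Since $c=v-a$ and $a(v-z)=0$, the maximum equals $v^2/2-az$. This is also the stated minimum over $a'$, attained at $a'=a$.

For $v'\ge z$, we get
$$L_{\Omega_z}(c,v')=\tfrac12v^2-az+\tfrac12v'^2-(v-a)v',$$
which is (1).

We have $\Omega_z^*(c)+\Omega_z(v)=cv$, and likewise for the starred quantities. Together with (1), this gives
$$(c-c^*)(v-v^*)=L_{\Omega_z}(c,v^*)+L_{\Omega_z}(c^*,v)=(v-v^*)^2+a(v^*-z)+a^*(v-z).$$
Substituting this into the expansion of $(a-a^*)^2=((v-v^*)-(c-c^*))^2$ proves (2). $\blacksquare$

### A.3 Proof of Lemma 4

Let $s_1=z$ and $s_{i+1}=\min\{s_i,c_i\}$. Then $v_i:=M_z(c)_i=\max\{s_i,c_i\}$. Put $u_i=c_i-s_i$, so that
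$$v_i=s_i+(u_i)_+,\qquad s_{i+1}=s_i-(u_i)_-.$$
Define starred quantities from $c^*$, and let $\Delta$ denote an unstarred quantity minus its starred version. Expanding squares and applying (2) to $u_i,u_i^*$ with threshold zero gives
$$\begin{aligned}(\Delta c_i)^2+(\Delta s_i)^2-(\Delta v_i)^2-(\Delta s_{i+1})^2&=(\Delta u_i)^2-(\Delta(u_i)_+)^2-(\Delta(u_i)_-)^2\\&\ge2(u_i)_+(u_i^*)_-.\end{aligned}$$
Summing over $i$ and using $\Delta s_1=0$, we obtain
$$\|\Delta c\|^2-\|\Delta v\|^2\ge2\sum_{i\le j}(u_i)_+(u_i^*)_-.$$
For $i\le j$, we have $c_i\ge c_j$ and $s_i\le z$, so $(u_i)_+\ge(c_j-z)_+$. Moreover,
$$\sum_{i\le j}(u_i^*)_-=z-s^*_{j+1}=(z-c_j^*)_+.$$
These facts prove the claim. $\blacksquare$

### A.4 Proof of Theorem 5

Write $\pi=\pi^\theta$ and $y_t=V_t-V_t^*$. Let $D_t=\|x_t\|^2-\|y_t\|^2$, which is nonnegative by Lemma 4. Put
$$b_{t+1}=e_{t+1}-\xi_{t+1}=y_{t+1}-x_t.$$
Completing the square gives
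$$-2\langle x_t,b_{t+1}\rangle=\|x_t\|^2-\|x_{t+1}\|^2+D_{t+1}+\|b_{t+1}\|^2.$$
Multiply by $W_t$ and sum by parts. Since $x_T=0$,
$$2\mathcal E=W_0\|x_0\|^2+\sum_{t=1}^T(W_t-W_{t-1})\|x_t\|^2+\sum_{t<T}W_t\big(D_{t+1}+\|b_{t+1}\|^2\big).$$
Now $W_0=k+\pi_0$, $\|x_0\|^2\ge D_0$ and $W_t\ge k\ge1$. Therefore
$$2\mathcal E\ge\sum_{t\le T}\big(\pi_t\|x_t\|^2+D_t\big)+\sum_{t<T}\big((S_{t+1}-S_t)\|x_{t+1}\|^2+k\|b_{t+1}\|^2\big).\tag{5}$$
Every term on the right is nonnegative.

Consider a date with $j=J_t\ge1$. If $\pi_t=0$, then $C_{t,j}-Z_t>\gamma$, and Lemma 4 gives
$$r_t=(Z_t-C^*_{t,j})_+\le\frac{D_t}{2\gamma}.$$
If $\pi_t=1$, then $C_{t,j}-Z_t\le\gamma$, so
$$r_t=(C^*_{t,j}-Z_t)_+\le\gamma+\|x_t\|\le\tfrac32\gamma+\frac{\|x_t\|^2}{2\gamma}.$$
The second case occurs at most $k$ times. Summing over dates and applying (5) proves the theorem. $\blacksquare$

### A.5 Proof of Lemma 6

*Tail bound.* For each coordinate $j$, we have $0\le1-V^*_{t+1,j}\le1-C^*_{t+1,j}$. Hence
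$$\mathbb E_t\xi_{t+1,j}^2=\mathbb E_t(1-V^*_{t+1,j})^2-(1-C^*_{t,j})^2\le\mathbb E_t(1-C^*_{t+1,j})^2-(1-C^*_{t,j})^2.$$
Telescoping gives $\mathbb E_t\sum_{s\ge t}\|\xi_{s+1}\|^2\le k$. The same bound holds at stopping times.

Split the sum defining $Q$ into consecutive blocks, closing a block as soon as its sum reaches $2k$. By Markov's inequality, each new block closes with conditional probability at most $1/2$. Each summand is at most $k$, so each block has sum at most $3k$. Thus $Q>3km$ requires $m$ closed blocks, which has probability at most $2^{-m}$.

*Pathwise bound.* We use $\|x_t\|^2\le k$ and $\|e_{t+1}\|^2\le k$.

First suppose that $\sum_{t<T}\|e_{t+1}\|^2\le12km$. Then $S_{t+1}-S_t=\|e_{t+1}\|^2$. From $\xi_{t+1}=e_{t+1}-b_{t+1}$, $x_t=y_{t+1}-b_{t+1}$ and $\|y_{t+1}\|\le\|x_{t+1}\|$, we get
$$\begin{aligned}\|x_t\|^2\|\xi_{t+1}\|^2&\le2\|x_t\|^2\|e_{t+1}\|^2+2k\|b_{t+1}\|^2\\&\le4(S_{t+1}-S_t)\|x_{t+1}\|^2+6k\|b_{t+1}\|^2.\end{aligned}$$
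By (5), the sum over $t$ is at most $12\mathcal E$.

Otherwise, the triangle inequality gives
$$\Big(\sum_{t<T}\|b_{t+1}\|^2\Big)^{1/2}\ge\sqrt{12km}-\sqrt{3km}=\sqrt{3km}\ge\sqrt Q.$$
Again by (5),
$$\sum_{t<T}\|x_t\|^2\|\xi_{t+1}\|^2\le kQ\le k\sum_{t<T}\|b_{t+1}\|^2\le2\mathcal E.\qquad\blacksquare$$

### A.6 Proof of Lemma 7

By Lemma 6 and Markov's inequality, with probability at least $1-\delta/2$, every sampled episode has $Q\le3km$ and $\widehat{\mathbb E}T\le\bar H$.

We next give three deviation bounds for a fixed $\theta\in\mathcal G$.

*Noise.* The variables $X_{t+1}=W_t\langle x_t,\xi_{t+1}\rangle$ are martingale differences bounded by $wk$. Put $\lambda=1/(24w^2)$, so that $|\lambda X_{t+1}|\le1/2$. Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$,
$$\mathbb E_t\exp(\lambda X_{t+1}-\lambda^2X_{t+1}^2)\le1.$$
Multiply over dates, using Fatou's lemma, and then over the independent episodes. By Markov's inequality, except with probability $e^{-\Lambda}$,
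$$\widehat{\mathbb E}\sum_{t<T}X_{t+1}\le\lambda\,\widehat{\mathbb E}\sum_{t<T}X_{t+1}^2+\frac{\Lambda}{\lambda n}.\tag{6}$$

*Regret.* For independent copies of a nonnegative variable $R$ and $s>0$, Maurer's inequality [10] states that
$$\Pr[\mathbb ER-\widehat{\mathbb E}R\ge s]\le\exp\big(-ns^2/(2\mathbb ER^2)\big).$$
By Lemma 2, (b) fails with probability at most $e^{-\Lambda}$.

*Payoff.* Payoffs lie in $[0,k]$. By Hoeffding's inequality, (c) fails with probability at most $2e^{-\Lambda}$.

Since $|\mathcal G|\le(7B\sqrt d/\eta)^d$, a union bound shows that (6), (b) and (c) hold on all of $\mathcal G$ except with probability $\delta/2$. It remains to deduce (a) on the intersection of these events.

Let $u_t=\Phi_t\theta-C_t$. We have $\|\Phi_t\|_{\rm op}\le\sqrt k$ and $\|e_{t+1}\|\le\sqrt k$. Also $\|u_t\|\le\|\Phi_t\theta\|\le3B\sqrt k$, because $0\in\mathcal K$. Hence $\|g(\theta)\|\le G$.

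Condition 1 gives $\Phi_t(\theta-\theta^*)=x_t+u_t$. Since $C_t$ is a projection onto $\mathcal K$ and $C_t^*\in\mathcal K$, we have $\langle x_t,u_t\rangle\ge0$. Therefore
$$\begin{aligned}\langle x_t+u_t,\ \kappa u_t-W_te_{t+1}\rangle&\ge-W_t\langle x_t,e_{t+1}\rangle+\kappa\|u_t\|^2-w\sqrt k\,\|u_t\|\\&\ge-W_t\langle x_t,e_{t+1}\rangle-\frac{w^2k}{4\kappa}.\end{aligned}$$
Summing over dates and averaging over episodes yields
$$\langle g(\theta),\theta-\theta^*\rangle\ge\widehat{\mathbb E}\mathcal E-\widehat{\mathbb E}\sum_{t<T}X_{t+1}-\frac{w^2}{4n}.$$
By Lemma 6, $\sum_{t<T}X_{t+1}^2\le12w^2\mathcal E$ on every sampled episode. The right side of (6) is thus at most $\frac12\widehat{\mathbb E}\mathcal E+24w^2\Lambda/n$. Since $\Lambda\ge1$, this proves (a). $\blacksquare$

### A.7 Proof of Theorem 8

Work on the event of Lemma 7. Rounding moves a center by at most $\eta\le B$, so every listed point belongs to $\mathcal G$. We claim that some listed $\theta$ satisfies
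$$\langle g(\theta),\theta-\theta^*\rangle\le2\eta G=2/n.\tag{7}$$

Suppose not. Then $g(\theta)\ne0$ at every listed point, and all $K$ cuts are made. Let $\mathcal B$ be the ball of radius $\eta$ about $\theta^*$. It lies in the initial ball, so cuts in step 1 preserve it. In step 2, every $\theta'\in\mathcal B$ satisfies
$$\begin{aligned}\langle g(\theta),\theta'-p\rangle&=\langle g(\theta),\theta'-\theta^*\rangle-\langle g(\theta),\theta-\theta^*\rangle+\langle g(\theta),\theta-p\rangle\\&<\eta G-2\eta G+\eta G=0.\end{aligned}$$
Thus the final ellipsoid contains $\mathcal B$. Its volume is at most $e^{-K/(2d)}(2B/\eta)^d\,\mathrm{vol}(\mathcal B)<\mathrm{vol}(\mathcal B)$, a contradiction.

For a point satisfying (7), Lemma 7(a) gives $\widehat{\mathbb E}\mathcal E(\theta)\le64w^2\Lambda/n$. Theorem 5 and the choice of $\gamma$ then give
$$\widehat{\mathbb E}R(\pi^\theta)\le\tfrac32k\gamma+\frac{64w^2\Lambda}{n\gamma}=20w\sqrt{k\Lambda/n}=300k^{3/2}m\sqrt{\Lambda/n}.$$
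By (b), passing to the true regret costs $2k\sqrt{\Lambda/n}$. By (c), selecting the largest empirical payoff costs at most another $2k\sqrt{\Lambda/n}$. This proves the regret bound.

Projection onto $\mathcal K$ takes $O(k)$ operations, by isotonic regression followed by clipping. Hence $g(\theta)$ and the empirical payoff take $O(kdN)$ operations for each listed point. Each cut takes $O(d^2)$ operations. $\blacksquare$

### A.8 Proof of Proposition 9

Let $h=\sqrt{d/(32n)}\le1/4$ and $\sigma\in\{-1,1\}^d$. Draw $i$ uniformly from $\{1,\ldots,d\}$, and let $\Phi_0$ be the $i$-th standard basis row. Let $Z_0=1/2$, and let $Z_1$ be Bernoulli with mean $1/2+h\sigma_i$. Condition 1 holds with $B=\sqrt d$. A wrong initial decision at index $i$ contributes at least $h/d$ to the regret.

Flipping one coordinate of $\sigma$ changes the law of the sample by Kullback–Leibler divergence at most $16nh^2/d=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniformly random $\sigma$, the learner therefore errs at each index with probability at least $1/4$. Its expected regret is at least $h/4\ge\sqrt{d/n}/23$. $\blacksquare$

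## B Deferred Proof in Section 4

### B.1 Proof of Proposition 10

Write $T=2h$. Let $Y$ be uniform on $\{1/2,1\}$ and revealed at date $h+1$. Set $Z_h=1/2$, $Z_T=Y$, and all other rewards to zero. Then $C_t^*=3/4$ for $t\le h$, and $C_t^*=Y$ for $h<t<T$. Put
$$\psi_t=\min\{t,T-t\}/h,\qquad\Phi_t=(C_t^*,\psi_t)/\sqrt2\quad(t<T).$$
Condition 1 holds with $\theta^*=(\sqrt2,0)$.

Let $\mu=\widehat{\mathbb E}Y-3/4$. Then $4n\mu$ is a sum of $n$ independent random signs. The Paley–Zygmund inequality and symmetry give
$$\Pr[\mu\le-1/(8\sqrt n)]\ge3/32.$$
Since $n\le(h-1)^2/64$, this event implies $(h-1)\mu\le-1$. Assume that it holds.

Take a solution of (3), and write its predictions as $F_t=pC_t^*+q\psi_t$. Suppose that $F_t>Z_t$ for all $t<T$ on every sampled episode. The residual in (3) at date $t$ is then
$$q(\psi_{t+1}-\psi_t)+\mathbf 1\{t=h\}\,p(Y-3/4)+\mathbf 1\{t=T-1\}\,(1-p)Y.$$
Using $\sum_{t<T}\psi_t(\psi_{t+1}-\psi_t)=-1/h$, the two coordinates of (3) become
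$$q=hp\mu+(1-p)\widehat{\mathbb E}Y,\qquad-\frac{h-1}{h}\,q\mu+\frac34p\mu+(1-p)\widehat{\mathbb E}Y^2=0.\tag{8}$$
We have $p>0$ because $F_0>0$. There are two cases.

- If $p\le1/4$, then $q=F_h-3p/4>0$. Since $-1/4\le\mu<0$, the left side of the second equation in (8) is at least $-3/64+3/16>0$. This is a contradiction.
- If $p>1/4$, the first equation gives $F_h=\widehat{\mathbb E}Y+p(h-1)\mu<1/2=Z_h$. This is also a contradiction.

Hence the rule stops before $T$ on some sampled episode, with or without a nonnegative margin. If it stops by date $h$, it does so for both values of $Y$ and earns at most $1/2$ instead of $3/4$. Otherwise, it forfeits at least $1/2$ for one value of $Y$, which has probability $1/2$. In both cases its regret is at least $1/4$. $\blacksquare$
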